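\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Pzero}{\mathbb P_0}
\newcommand{\Pone}{\mathbb P_1}
\newcommand{\Ezero}{\mathbb E_0}
\newcommand{\Eone}{\mathbb E_1}
\newcommand{\E}{\mathbb E}
\newcommand{\NG}{N_{\rm G}}
\newcommand{\K}{\mathcal K_{\alpha,\beta}}
\newcommand{\M}{\mathcal M}
\newcommand{\Hb}{\mathcal H}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Near-Critical Certification to All Orders:}\\[0.3em]
\large\scshape What a Small Surplus of Information Buys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
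\maketitle

\begin{abstract}
A signal whose information lifetime exceeds the Neyman--Pearson minimum by $\eps$ can be certified shortly before it expires. In the continuously monitored Brownian experiment with fixed size and power, Bonacorsi showed that the largest expected time left is asymptotic to $\K/\log(1/\eps)$. In the same setting we expand this capacity, and that of every positive power of the time left, to all orders in $1/\log(1/\eps)$, with coefficients polynomial in $\log\log(1/\eps)$. The first three terms are explicit and crossing rules attain every order. The previously known rule misses the second term of the expected time left. For the expected time left we also prove finite-horizon bounds and a leading-order law that, at fixed power, is uniform as the size tends to zero. As $\eps\to0$, the inverse-logarithmic formula survives a Bonferroni search over $M\to\infty$ candidates exactly when $\log(1/\eps)/\sqrt{\log M}\to\infty$.
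\end{abstract}

\section{Introduction}

A decaying signal is worth only what remains of it once the evidence is in. If its lifetime is exactly long enough for a test of prescribed size $\alpha$ and power $1-\beta$, the test consumes the whole opportunity. A slightly longer lifetime allows some decisions to be made early. The design question is how much value that surplus buys or, conversely, how much surplus a given value requires.

Bonacorsi \cite{bonacorsi} formulates this question through \emph{Certified Alpha Capacity}, the largest expected information time left at a reliable decision. The main result of that paper, Theorem~3.2, states that a surplus $\eps$ buys capacity $(1+o(1))\K/L$, where $L=\log(1/\eps)$. It is the sharpest earlier result we know for this problem, and it leaves two matters open. It has no error rate, and because its scale is logarithmic it determines the surplus needed for a capacity $c$ only up to a factor $e^{o(1/c)}$. It also keeps $\alpha$ fixed, whereas a search over many signals drives $\alpha$ to zero.

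The statistical background is truncated sequential testing. Optimal group-sequential tests are computed from a Lagrangian stopping problem \cite{eales,barber}. Stochastic curtailment stops once the terminal decision is nearly certain \cite{lan}; Holmes and Walker \cite{holmes} develop it into a general method and report large savings from a small increase in the maximal sample size. With no surplus, the power-optimal Gaussian test cannot reject early \cite{clerico}. With no deadline, the savings are quantified in \cite{doerks}.

Our main result is the complete near-critical expansion for fixed $\alpha$ and $\beta$ (Theorem~\ref{thm:main}). If $c$ is the capacity and $\kappa=c/(2\K)$, then
\[
\eps\sim C\,\kappa^{3/2}e^{-1/(2\kappa)}\,(1+a_1\kappa+a_2\kappa^2+\cdots)
\]
as an asymptotic series. We give $C$ and $a_1$ explicitly and every $a_n$ by a finite recursion. The theorem also covers each positive power of the time left. The conditional-error rule of \cite{bonacorsi} turns out to lose about $\K\log L/L^2$ (Proposition~\ref{prop:ce}), so a different boundary is needed at the second term.

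Our second result concerns small sizes. Closed-form bounds at finite horizons (Theorem~\ref{thm:finite}) give a leading-order law that holds uniformly as $\alpha\to0$ at fixed power (Theorem~\ref{thm:uniform}). Beyond the threshold $L\asymp\sqrt{\log(1/\alpha)}$, it replaces the inverse logarithm by a value that does not depend on $\eps$. As an application of the first result, we obtain the prefactor and all corrections for the equilibrium gap of \cite{bonacorsi}, under a Lipschitz condition on the inverse crowding map (Corollary~\ref{cor:eq}).

The proofs borrow two ideas. The conditional Gaussian penalty for an early decision comes from \cite[Appendix~E]{bonacorsi}. Bounding a stopping payoff by the conditional expectation of a terminal payoff that touches it along a curve comes from option pricing \cite{jourdain,christensen}. Our Lagrangian resembles an American put, whose boundary has related logarithmic expansions near expiry and at small interest rates \cite{goodman,chen,knessl}; we use no result from that literature. The work here is to construct a terminal payoff that touches to any prescribed order, verify the bound for all stopping rules, and meet both error constraints exactly.

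\section{Model}

\subsection{The canonical experiment}

We work on the information clock of \cite{bonacorsi}. Under $\Pone$ the log likelihood ratio is $Z_t=B_t+t/2$, with $B$ a standard Brownian motion, and $d\Pzero/d\Pone=e^{-Z_t}$ on $\mathcal G_t$. The filtration $(\mathcal G_t)$ is generated by $Z$ and an independent randomizer. Given a deterministic horizon $A$, a rule is a stopping time $S\le A$ with a $\mathcal G_S$-measurable deployment probability $\delta\in[0,1]$. It is \emph{reliable} if $\Ezero\delta\le\alpha$ and $\Eone\delta\ge1-\beta$, where $0<\alpha<1-\beta<1$ throughout. Write $U=A-S$, and for $\rho>0$ put
\[
c^{[\rho]}_{\alpha,\beta}(A)=\sup_{\text{reliable rules}}\Eone[U^\rho\delta],
\qquad c_{\alpha,\beta}=c^{[1]}_{\alpha,\beta}.
\]
Exponents other than one describe cash rewards. If volatility is constant and the drift gap is proportional to the $p$th power of the remaining calendar time, a unit position earns a multiple of $U^{(p+1)/(2p+1)}$ \cite[Section~6.1]{bonacorsi}.

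Let $\NG$ be standard normal, with density $\varphi$, distribution function $\Phi=1-\bar\Phi$ and quantiles $z_u$. We abbreviate
\[
z=z_{1-\beta},\qquad A_*=(z_{1-\alpha}+z)^2,\qquad A=A_*+\eps,\qquad L=\log(1/\eps).
\]
The level-$\alpha$ Neyman--Pearson test at time $A$ has cutoff $c_A=-A/2+\sqrt A\,z_{1-\alpha}$ and power $\Phi(\sqrt A-z_{1-\alpha})$, so $A_*$ is the smallest feasible horizon. The constant of \cite{bonacorsi} is
\[
\K=\tfrac12A_*\,\mathfrak m(z),\qquad
\mathfrak m(x):=\E(\NG+x)_+^2=(1+x^2)\Phi(x)+x\varphi(x).
\]

\subsection{The price of an early decision}

For a cutoff $a\in\mathbb R$, define the predicted terminal margin
\[
Y_t=Z_t-a+(A-t)/2.
\]
Under $\Pone$ it is a driftless Brownian motion, and $Y_A=Z_A-a$. Set
\[
q(u,y)=\E\bigl(e^{-y-\sqrt u\NG}-1\bigr)_+,\qquad
\Delta(a)=e^a\alpha+\Eone(1-e^{-Y_A})_+-(1-\beta).
\]
The penalty $q$ is nonincreasing in $y$ and, by Jensen's inequality, nondecreasing in $u$. Part (i) below is the deficit bound of \cite{bonacorsi}, written for a general cutoff.

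\begin{lemma}[Penalty budget]\label{lem:budget}
\textup{(i)} Every reliable rule satisfies $\Eone[\delta q(U,Y_S)]\le\Delta(a)$.

\textup{(ii)} A rule satisfying this inequality is reliable if it has size exactly $\alpha$ and $\delta=1$ on $\{Y_A\ge0\}$.

\textup{(iii)} For every $a$, $\Delta(a)\ge\Delta(c_A)=\Phi(\sqrt A-z_{1-\alpha})-(1-\beta)$.
\end{lemma}

\begin{proof}
Changing measure and conditioning on $\mathcal G_S$ gives
\[
\Eone\delta-e^a\Ezero\delta=\Eone[\delta(1-e^{-Y_A})]
=\Eone[\delta(1-e^{-Y_A})_+]-\Eone[\delta q(U,Y_S)].
\]
This proves (i) and (ii). For the Neyman--Pearson test, the identity gives $\Phi(\sqrt A-z_{1-\alpha})-e^a\alpha\le\Eone(1-e^{-Y_A})_+$, with equality at $a=c_A$. This is (iii).
\end{proof}

\section{Capacity near the frontier}

\subsection{The complete expansion}

Fix $\rho>0$ and let $W=\sqrt{A_*}(\NG+z)$ be the terminal margin at the frontier. Define
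\[
\M=\E W_+^{2\rho},\qquad \langle f\rangle=\M^{-1}\E[W^{2\rho}f(W);\,W>0],
\]
\[
\nu=2\rho-1,\qquad \mu=\langle\log y\rangle,\qquad \sigma^2=\langle(\log y-\mu)^2\rangle,
\]
and
\begin{align}
C&=2\sqrt{A_*}\,\M\exp\bigl\{z^2/2+\nu(1/2-\mu)\bigr\},\label{eq:C}\\
a_1&=\langle y\rangle-(\rho+1)\nu^2\sigma^2+\nu(\nu+7)/4-3.\label{eq:a1}
\end{align}

\begin{theorem}[Near-critical capacity to all orders]\label{thm:main}
Fix $\alpha,\beta,\rho$ and put $\kappa=\bigl[c^{[\rho]}_{\alpha,\beta}(A_*+\eps)/\M\bigr]^{1/\rho}$. There are constants $a_2,a_3,\dots$ such that, for every $N\ge1$, as $\eps\downarrow0$,
\begin{equation}\label{eq:inverse}
\eps=C\,\kappa^{3/2}e^{-1/(2\kappa)}\Bigl[1+\sum_{n=1}^Na_n\kappa^n+O(\kappa^{N+1})\Bigr].
\end{equation}
With $\Lambda=\frac32\log(2L)-\log C$, there are polynomials $P_n$ of degree at most $n$ such that
\begin{equation}\label{eq:direct}
c^{[\rho]}_{\alpha,\beta}(A_*+\eps)=\frac{\M}{(2L)^\rho}
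\Bigl[1+\sum_{n=1}^N\frac{P_n(\Lambda)}{L^n}+O\Bigl(\frac{(\log L)^{N+1}}{L^{N+1}}\Bigr)\Bigr].
\end{equation}
The first two are $P_1(\Lambda)=\rho\Lambda$ and $P_2(\Lambda)=\frac\rho2[(\rho+1)\Lambda^2-3\Lambda-a_1]$. For every $N$ and all small $\eps$, a reliable nonrandomized boundary-crossing rule has value within $O(L^{-N})$ of the capacity.
\end{theorem}

Appendix~\ref{app:proof} contains the proof and the rules. It produces each $a_n$ as a polynomial in finitely many Gaussian integrals $\langle y^i\log^jy\rangle$. For $\rho=1$ we have $\M=2\K$ and $a_1=\langle y\rangle-2\sigma^2-1$, and
\begin{equation}\label{eq:three}
c_{\alpha,\beta}(A_*+\eps)=\frac{\K}{L}\Bigl[1+\frac\Lambda L+\frac{2\Lambda^2-3\Lambda-a_1}{2L^2}+O\Bigl(\frac{\log^3L}{L^3}\Bigr)\Bigr].
\end{equation}
The leading terms of \eqref{eq:three} and \eqref{eq:direct} are Theorems~3.2 and~E.1 of \cite{bonacorsi}. For $\rho=1$, size $0.05$ and power $0.90$, numerical integration gives $C\approx78$ and $a_1\approx5.4$.

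\subsection{The loss of the conditional-error rule}

The rule of \cite[Appendix~E.3]{bonacorsi} uses the cutoff
\[
\widetilde c_A=A/2-z\sqrt A,\qquad\text{for which}\qquad Y_t=z\sqrt A+B_t\quad\text{under }\Pone.
\]
It deploys when the conditional null probability of $\{Y_A\ge0\}$ first reaches $\Phi(k):=\bar\Phi(\sqrt A-z)/\alpha$. Equivalently, it deploys when $Y_t$ reaches $k\sqrt{A-t}+A-t$.

\begin{proposition}[Second-order loss]\label{prop:ce}
For fixed $\alpha,\beta$, this rule satisfies
\[
c_{\alpha,\beta}(A_*+\eps)-\Eone[U\delta]=\K\frac{\log L}{L^2}+O(L^{-2}).
\]
\end{proposition}

\begin{proof}
Since $\bar\Phi(k)\asymp\eps$, we have $k^2=2L-\log L+O(1)$. For small $\eps$ the process starts below the boundary. Hence $(Y_S)_+=k\sqrt U+U$ almost surely, where $U=0$ if there is no crossing. In particular $\Eone U^{j/2}\le k^{-j}\Eone|Y_A|^j=O(k^{-j})$ for $j=2,3,4$. Also $0\le\Eone(Y_A)_+^2-\Eone(Y_S)_+^2\le\Eone U$. Squaring the crossing identity now gives $k^2\Eone U=2\K+O(1/L)$, so
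\[
\Eone[U\delta]=\frac{\K}{L}+\frac{\K\log L}{2L^2}+O(L^{-2}).
\]
Subtract this from \eqref{eq:three}.
\end{proof}

\subsection{Bounds at a finite horizon}

For $m>0$, define the one-sided Huber function and its Gaussian mean by
\[
\Hb_m(y)=\frac{y_+^2-(y-2m)_+^2}{2m},\qquad
\Gamma_A(m)=\E\Hb_m\bigl(\sqrt A(\NG+z)\bigr)=\frac A{2m}\Bigl[\mathfrak m(z)-\mathfrak m\Bigl(z-\frac{2m}{\sqrt A}\Bigr)\Bigr].
\]
The function $\Hb_m$ is convex and its derivative is $(1/m)$-Lipschitz. Its inverse on $[0,\infty)$ is
\[
b_m(u)=\sqrt{2mu}\quad(u\le2m),\qquad b_m(u)=m+u/2\quad(u\ge2m).
\]
This is the lower envelope of the lines $m/k+ku/2$, $k\ge1$. It is an analogue, in remaining time, of the testing regions of Schwarz \cite{schwarz}.

\begin{theorem}[Finite-horizon bounds]\label{thm:finite}
Let $A>A_*$ and define $\ell$ by $e^{-\ell}=e^{\widetilde c_A}[\alpha-\bar\Phi(\sqrt A-z)]$. For every $m>0$,
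\[
c_{\alpha,\beta}(A)\le\Gamma_A(m)+2\Bigl(\sqrt{2m}+\frac3{\sqrt{2m}}\Bigr)e^{m-\ell}.
\]
If $2\ell>z_+^2$, then
\[
c_{\alpha,\beta}(A)\ge\frac{2\ell}{2\ell+1}\,\Gamma_A(\ell).
\]
\end{theorem}

\begin{proof}
Use the cutoff $a=\widetilde c_A$. Then $\Pone(Y_A\ge0)=1-\beta$, $\Pzero(Y_A\ge0)=\bar\Phi(\sqrt A-z)$ and $\Delta(a)=e^{-\ell}$.

\emph{Upper bound.} Put $h=\sqrt{2m}$. We claim that
\begin{equation}\label{eq:pointwise}
u\le\Hb_m(y)+2(h+3/h)e^mq(u,y)\qquad(u\ge0,\ y\in\mathbb R).
\end{equation}
Only the case $u>0$, $y=b_m(u)-t$ with $t>0$ needs proof. Let $v=\min(u,2m)$. Convexity gives
\[
u-\Hb_m(y)\le t\,\Hb_m'(b_m(u))=2t\sqrt v/h.
\]
Since $(e^tx-1)_+\ge e^t(x-1)_+$ and $e^t\ge et$, we have $q(u,y)\ge et\,q(u,b_m(u))$. For $u\ge2m$, the quantity $q(u,b_m(u))=\E(e^{-m}e^{-B_u-u/2}-1)_+$ is nondecreasing in $u$ by Jensen's inequality. Therefore
\[
q(u,b_m(u))\ge q(v,h\sqrt v)=\int_0^\infty(e^{\sqrt vx}-1)\varphi(h+x)\,dx
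\ge\sqrt v\,[\varphi(h)-h\bar\Phi(h)]\ge\frac{\sqrt v\,\varphi(h)}{h^2+3}.
\]
The last step uses $(h^2+2)\varphi(h)-(h^3+3h)\bar\Phi(h)=\int_0^\infty x^3\varphi(h+x)\,dx\ge0$. As $\sqrt{2\pi}<e$, these estimates prove \eqref{eq:pointwise}. Evaluate \eqref{eq:pointwise} at $(U,Y_S)$, multiply by $\delta$ and take expectations. Lemma~\ref{lem:budget}(i) and $\Eone\Hb_m(Y_S)\le\Eone\Hb_m(Y_A)$ give the upper bound.

\emph{Lower bound.} Deploy at the first $t\le A$ with $Y_t\ge b_\ell(A-t)$. If there is none, set $S=A$ and $\delta=0$. We have $Y_0=z\sqrt A<\sqrt{2\ell A}\le b_\ell(A)$, so $U=\Hb_\ell(Y_S)$ on every path. The rule deploys on $\{Y_A\ge0\}$ and thus has power at least $1-\beta$. On $\{U>0\}$ take $k=\max(1,\sqrt{2\ell/U})$. Then
\[
\Eone[e^{-Y_A}\mathbf 1_{\{Y_A<0\}}\mid\mathcal G_S]\le\Eone[e^{-kY_A}\mid\mathcal G_S]=e^{-kb_\ell(U)+k^2U/2}=e^{-\ell}.
\]
Thus $\Pzero(\delta=1,Y_A<0)\le e^{-a-\ell}=\alpha-\Pzero(Y_A\ge0)$, and the rule is reliable. Finally, the Lipschitz bound on $\Hb_\ell'$ gives
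\[
\Gamma_A(\ell)=\Eone\Hb_\ell(Y_A)\le\Eone\Hb_\ell(Y_S)+\frac{\Eone(Y_A-Y_S)^2}{2\ell}=\Bigl(1+\frac1{2\ell}\Bigr)\Eone[U\delta].\qedhere
\]
\end{proof}

At size $0.05$, power $0.90$ and $\eps=10^{-6}$, taking $m=12$ gives $0.62\le c_{\alpha,\beta}(A)\le0.99$. The feasible two-look value reported in \cite[Table~1]{bonacorsi} is $0.386$.

\section{Small sizes and broad searches}

\begin{theorem}[Near-critical law, uniformly in the size]\label{thm:uniform}
Fix $\beta\in(0,1)$ and $\alpha_0\in(0,1-\beta)$. As $\eps\downarrow0$, uniformly over $0<\alpha\le\alpha_0$,
\[
c_{\alpha,\beta}(A_*+\eps)=\frac{A_*}{2L}\Bigl[\mathfrak m(z)-\mathfrak m\Bigl(z-\frac{2L}{\sqrt{A_*}}\Bigr)\Bigr]\Bigl(1+O\Bigl(\frac{\log L}{L}\Bigr)\Bigr).
\]
The order of the relative error in this formula cannot be reduced.
\end{theorem}

\begin{proof}
Constants depend only on $\beta$ and $\alpha_0$; note that $A_*$ is bounded away from zero. For $\eps\le1$,
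\[
e^{-\ell}=\varphi(z)\int_{\sqrt{A_*}}^{\sqrt A}e^{(A-x^2)/2-z(\sqrt A-x)}\,dx\asymp\frac{\eps}{\sqrt A},
\qquad\text{so}\qquad \ell=L+\tfrac12\log A+O(1).
\]
From the definition, $m\Hb_m$ is nondecreasing in $m$ and $-2\le\partial_m\Hb_m\le0$. Hence
\begin{equation}\label{eq:compare}
0\le\Gamma_A(m)-\Gamma_A(m')\le(m'-m)\min\{\Gamma_A(m')/m,\ 2\}\qquad(m\le m').
\end{equation}
Also $\Gamma_A(L)\ge\Phi(z-1)\min\{A/(2L),\sqrt A\}$, because $\Hb_L(y)\ge\min\{y^2/(2L),y\}$ for $y\ge0$.

Apply the upper bound of Theorem~\ref{thm:finite} with $m=L-3\log L$. Its second term is $O(L^{-5/2})=O(L^{-3/2})\Gamma_A(L)$. By \eqref{eq:compare}, its first term is $\Gamma_A(L)(1+O(\log L/L))$.

The lower bound applies for all small $\eps$, with prefactor $1-O(1/L)$. If $\ell\le L$, then $\Gamma_A(\ell)\ge\Gamma_A(L)$. Suppose $\ell>L$. When $A\le L^2$, the first entry of the minimum in \eqref{eq:compare} bounds $1-\Gamma_A(\ell)/\Gamma_A(L)$ by $O(\log L/L)$. When $A>L^2$, the second entry bounds it by $O(\log A/\sqrt A)=O(\log L/L)$.

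Finally, $\Hb_L(y)/y^2$ is nonincreasing for $y>0$, so $\Gamma_{A_*}(L)\le\Gamma_A(L)\le(A/A_*)\Gamma_{A_*}(L)$. This proves the formula. At fixed $\alpha$, \eqref{eq:three} shows that the stated error order occurs.
\end{proof}

\begin{corollary}[Range of the inverse-logarithmic law]\label{cor:search}
Fix $\beta$ and a familywise level $\alpha_F$, and let $\alpha=\alpha_F/M$. Suppose $M\to\infty$ and $\eps\to0$. Then
\[
c_{\alpha,\beta}(A_*+\eps)\sim\K/L\quad\text{if and only if}\quad L/\sqrt{\log M}\to\infty.
\]
If instead $L/\sqrt{\log M}\to0$, then $c_{\alpha,\beta}(A_*+\eps)\sim2\sqrt{2\log M}\,[z(1-\beta)+\varphi(z)]$.
\end{corollary}

\begin{proof}
Here $A_*\sim2\log M$. By Theorem~\ref{thm:uniform}, the ratio of the capacity to $\K/L$ is asymptotic to $1-\mathfrak m(z-2L/\sqrt{A_*})/\mathfrak m(z)$. The function $\mathfrak m$ is positive and increasing with $\mathfrak m(-\infty)=0$, which gives the first claim. The second follows from $\mathfrak m'(z)=2[z\Phi(z)+\varphi(z)]$.
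\end{proof}

\section{The equilibrium gap}

In the entry model of \cite[Section~8]{bonacorsi}, research intensity $x$ leaves lifetime information $G(x)$, where $G$ is continuous and strictly decreasing. A nat is worth $v_{\rm KL}>0$ and a unit of research costs $\psi>0$. Put $\mathcal I_*=A_*/2$ and assume $G(x_*)=\mathcal I_*$ for some $x_*>0$. An equilibrium is a solution $x_\psi>0$ of
\[
\tfrac12v_{\rm KL}\,c_{\alpha,\beta}(2\mathcal I_\psi)=\psi x_\psi,\qquad \mathcal I_\psi=G(x_\psi),
\]
where capacity is zero at and below $A_*$. Corollary~8.2 of that paper identifies $\log(\mathcal I_\psi-\mathcal I_*)$ up to $o(1/\psi)$. Theorem~\ref{thm:main} gives the gap itself.

\begin{corollary}[Equilibrium gap to all orders]\label{cor:eq}
Suppose $G^{-1}$ is Lipschitz near $\mathcal I_*$, and put $\kappa_\psi=\psi x_*/(v_{\rm KL}\K)$. With the constants of Theorem~\ref{thm:main} for $\rho=1$, equilibria satisfy, for every $N$ as $\psi\downarrow0$,
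\[
\mathcal I_\psi-\mathcal I_*=\frac C2\,\kappa_\psi^{3/2}e^{-1/(2\kappa_\psi)}\Bigl[1+\sum_{n=1}^Na_n\kappa_\psi^n+O(\psi^{N+1})\Bigr].
\]
\end{corollary}

\begin{proof}
Positive capacity forces $x_\psi<x_*$, so the equilibrium capacity tends to zero. Put $\eps=2(\mathcal I_\psi-\mathcal I_*)$. Testing at time $A_*$ earns $(1-\beta)\eps$, so $\eps\to0$. The equilibrium equation reads $\kappa=\kappa_\psi x_\psi/x_*=\kappa_\psi(1+O(\eps))$. By \eqref{eq:inverse}, $\eps$ is smaller than every power of $\kappa$. We may therefore replace $\kappa$ by $\kappa_\psi$ in that formula.
\end{proof}

\section{Discussion}

The two laws have different scopes. Theorem~\ref{thm:main} has arbitrary precision but fixes $\alpha$ and $\beta$, and we do not claim that its series converge. Theorem~\ref{thm:uniform} allows $\alpha$ to vanish at any rate but gives only the leading term, for $\rho=1$ and fixed power. Both concern continuous monitoring of a Brownian likelihood up to a deterministic horizon. The higher coefficients are proved for rewards that are exact powers of the time left. At a given numerical surplus, the guaranteed bounds are those of Theorem~\ref{thm:finite}.

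\section{Conclusion}

Near the frontier, the surplus needed for a prescribed residual value is determined by the terminal margin $W$. Its moment $\M$ fixes the exponential rate, its weighted logarithmic mean enters the prefactor, and further weighted moments give the corrections. Under a broad search the margin becomes large, and the time it saves grows linearly in the margin instead of quadratically.

\appendix

\section{Proof of the complete expansion}\label{app:proof}

Fix $\alpha,\beta,\rho$ and an integer $J\ge2$. Take $\eps$ small and let $\theta$ range over $\Theta=[1/(3L),1/L]$. The variable $\theta$ parametrizes a Lagrange multiplier and a penalized reward:
\[
\omega=\omega(\theta)=2\rho\sqrt{2\pi}\,\theta^{\rho-1/2}e^{1/(2\theta)},\qquad g(u,y)=u^\rho-\omega q(u,y).
\]
Put
\[
\lambda=\log(1/\theta),\qquad r=\theta^{\rho+J+2},\qquad I=[y_0,y_1]=[r^{1/(2\rho)},\lambda].
\]
We write $\Ot(x)$ for a quantity bounded in absolute value by $c\lambda^cx$, where $c$ depends only on $\alpha,\beta,\rho,J$. A quantity is \emph{negligible} if it is $O(\theta^k)$ for every $k$; in particular $\eps$ is negligible. Let $\mathcal P=\mathbb R[y,\log y]$. This ring is stable under $y\partial_y$, and each fixed element is $\Ot(1)$ on $[y_0/2,2y_1]$. Finally,
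\begin{equation}\label{eq:Delta}
\Delta:=\Delta(c_A)=\frac{\varphi(z)}{2\sqrt{A_*}}\,\eps\,(1+O(\eps)).
\end{equation}

\subsection{The penalty in boundary coordinates}

For $y>0$ and $u=y^2\eta>0$, substitute $\NG=-\eta^{-1/2}-s\sqrt\eta$ in the definition of $q$. This gives
\[
q(u,y)=\varphi(\eta^{-1/2})\,y\,\eta^{3/2}Q(y,\eta),\qquad
Q(y,\eta)=\int_0^\infty\!\!\int_0^1se^{-s}e^{\eta(tys-s^2/2)}\,dt\,ds.
\]
For $y\in I$ and $\eta\le2\theta$, the exponent $\eta(tys-s^2/2)$ is at most $\eta y^2/2\le1$. Taylor's formula therefore yields
\begin{equation}\label{eq:Q}
Q(y,\eta)=\sum_{j=0}^JQ_j(y)\eta^j+\Ot(\theta^{J+1}),\qquad
Q_j(y)=\frac1{j!}\int_0^\infty\!\!\int_0^1se^{-s}(tys-s^2/2)^j\,dt\,ds.
\end{equation}
Each $Q_j$ is a polynomial, with $Q_0=1$ and $Q_1=y-3$.

For $y\in I$ and $|\xi|\le\lambda^2$, introduce the coordinates
\begin{equation}\label{eq:coord}
\eta=\frac{\theta}{1+2\theta(\xi-\nu\log y)},\qquad u(y,\xi)=y^2\eta.
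\end{equation}
Here $\eta/\theta=1+\Ot(\theta)$, and $u(y,\xi)$ decreases in $\xi$. By the choice of $\omega$,
\begin{equation}\label{eq:scaledq}
\omega\,q(u(y,\xi),y)=2\rho\,\theta\,(\theta y^2)^\rho\,e^{-\xi}(\eta/\theta)^{3/2}Q(y,\eta).
\end{equation}

\subsection{Recursion for the coefficients}

Define operators on $\mathcal P$ by $\mathcal D_jf=y^{2j-2\rho}\,\partial_y^{2j}(y^{2\rho}f)$. Given $f_0=1$ and $f_1,f_2,\ldots\in\mathcal P$, expand \eqref{eq:coord} in $\theta$ and form the formal power series
\begin{equation}\label{eq:formal}
\widehat F=\sum_{n\ge0}\theta^nF_n(y,\xi)
:=\frac1\theta\Bigl[\sum_{n,j\ge0}\frac{\theta^n\eta^j}{2^jj!}\mathcal D_jf_n-\Bigl(\frac\eta\theta\Bigr)^{\rho}\Bigr]
+2\rho e^{-\xi}\Bigl(\frac\eta\theta\Bigr)^{3/2}\sum_{j\ge0}Q_j\eta^j.
\end{equation}
It will represent the scaled gap between a martingale and the reward $g$. We choose the $f_n$ so that this gap has a double zero.

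\begin{lemma}\label{lem:formal}
There are unique $f_n,\xi_n\in\mathcal P$, $n\ge1$, such that $\widehat F$ and $\partial_\xi\widehat F$ both vanish as formal series at $\widehat\xi=\sum_{n\ge1}\theta^n\xi_n(y)$. For this choice $F_0=2\rho(\xi+e^{-\xi}-1)$ and, with $l=\log y$,
\begin{align}
f_1&=2\rho\,(\nu l-1-\nu/2),\label{eq:f1}\\
f_2&=2\rho\bigl[(\rho+1)\nu^2(l^2-l)-3\nu l-y+3+\nu(\nu-1)(\nu+2)/8\bigr].\label{eq:f2}
\end{align}
\end{lemma}

\begin{proof}
The function $F_n-f_{n+1}$ lies in $\mathcal P[\xi]+e^{-\xi}\mathcal P[\xi]$ and depends only on $f_0,\dots,f_n$. Put $w=\xi-\nu l$. Since $\mathcal D_11=2\rho\nu$,
\[
F_0=f_1+\rho\nu+2\rho w+2\rho e^{-\xi}.
\]
Thus $\partial_\xi F_0(y,0)=0$, and $F_0(y,0)=0$ is equivalent to \eqref{eq:f1}.

Let $n\ge1$ and suppose $f_1,\dots,f_n$ and $\xi_1,\dots,\xi_{n-1}$ are known. The coefficient of $\theta^n$ in $\partial_\xi\widehat F(y,\widehat\xi)$ is $2\rho\xi_n$ plus a known element of $\mathcal P$. The coefficient of $\theta^n$ in $\widehat F(y,\widehat\xi)$ is $f_{n+1}$ plus a known element of $\mathcal P$. This determines $\xi_n$ and $f_{n+1}$.

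For $n=1$, use $\mathcal D_1f_1=2\rho\nu(f_1+2\nu+1)$ and $\mathcal D_21=2\rho\nu(\nu-1)(\nu-2)$ to get
\[
F_1=f_2-2\rho\nu w+\rho\nu(f_1+2\nu+1)+\tfrac14\rho\nu(\nu-1)(\nu-2)-2\rho(\rho+1)w^2+2\rho e^{-\xi}(y-3-3w).
\]
The condition $F_1(y,0)=0$ is \eqref{eq:f2}.
\end{proof}

\subsection{A martingale majorant}

Define a terminal payoff and its conditional mean by
\[
\Psi(y)=(\theta y^2)^\rho\sum_{n=0}^{J+1}\theta^nf_n(y)\quad\text{on }[y_0/2,2y_1],\qquad
V(u,y)=\E\Psi(y+\sqrt u\NG),
\]
with $\Psi=0$ elsewhere. For small $\theta$ we have $0\le\Psi(y)\le\min\{1,2(\theta y_+^2)^\rho\}$. By the strong Markov property,
\begin{equation}\label{eq:mart}
\Eone V(U,Y_S)=\Eone\Psi(Y_A)\qquad\text{for every stopping time }S\le A.
\end{equation}
The stopping curve will be
\[
u_\theta(y)=u(y,\xi^J(y)),\qquad \xi^J(y)=\sum_{n=1}^J\theta^n\xi_n(y)=\Ot(\theta),\qquad y\in I.
\]

\begin{lemma}[Domination and contact]\label{lem:major}
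Uniformly over $0\le u\le A_*+1$ and $y\le y_1$, we have $g(u,y)\le V(u,y)+\Ot(r)$. Uniformly over $y\in I$, we have $g(u_\theta(y),y)=V(u_\theta(y),y)+\Ot(r)$.
\end{lemma}

\begin{proof}
Let $y\in I$ and $0<\eta\le2\theta$. Expand $x\mapsto\Psi(y(1+x))$ through order $2J+3$ on $|x|\le1/2$. The remainder is $(\theta y^2)^\rho\,\Ot(|x|^{2J+4})$. Put $x=\sqrt\eta\NG$. The event $|x|>1/2$ has probability at most $2e^{-1/(16\theta)}$ and contributes negligibly to all terms. Hence
\begin{equation}\label{eq:V}
\frac{V(y^2\eta,y)}{(\theta y^2)^\rho}=\sum_{n,j=0}^{J+1}\frac{\theta^n\eta^j}{2^jj!}\mathcal D_jf_n(y)+\Ot(\theta^{J+2}).
\end{equation}
Write $F^J=\sum_{n\le J}\theta^nF_n$. Combining \eqref{eq:Q}, \eqref{eq:scaledq} and \eqref{eq:V}, we obtain for $y\in I$ and $|\xi|\le\lambda^2$
\begin{equation}\label{eq:gap}
\frac{(V-g)(u(y,\xi),y)}{\theta(\theta y^2)^\rho}=F^J(y,\xi)+(1+e^{-\xi})\,\Ot(\theta^{J+1}).
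\end{equation}
At $u=0$ we have $g\le0\le V$. For $u>0$ there are five cases, the first four with $y\in I$.

\emph{Case 1: $u=u(y,\xi)$ with $|\xi|\le1$.} By Lemma~\ref{lem:formal} and Taylor's formula, $F^J$ and $\partial_\xi F^J$ are $\Ot(\theta^{J+1})$ at $\xi^J(y)$. With \eqref{eq:gap}, this proves the contact statement. Moreover $\partial_\xi^2F^J=2\rho e^{-\xi}+\Ot(\theta)>0$ on $[-1,1]$. So $F^J$ lies above its tangent at $\xi^J(y)$, which gives $g\le V+\Ot(r)$.

\emph{Case 2: $u=u(y,\xi)$ with $1\le|\xi|\le\lambda^2$.} The right side of \eqref{eq:gap} is $F_0+(1+e^{-\xi})\Ot(\theta)$. It is positive, because $F_0/(1+e^{-\xi})$ is bounded below by a positive constant on $|\xi|\ge1$.

\emph{Case 3: $u\ge u(y,-\lambda^2)$.} Monotonicity of $q$ and \eqref{eq:scaledq} give $\omega q(u,y)\ge\rho\theta(\theta y_0^2)^\rho e^{\lambda^2}$, which tends to infinity. Since $u\le A_*+1$, we get $g\le0\le V$.

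\emph{Case 4: $u\le u(y,\lambda^2)$.} As $|\log y|=O(\lambda)$, \eqref{eq:coord} gives $g\le u^\rho\le(\theta y^2)^\rho(1-\rho\theta\lambda^2)$. By \eqref{eq:V} and \eqref{eq:f1}, $V=(\theta y^2)^\rho(1+O(\theta\lambda))$. Thus $g\le V$.

\emph{Case 5: $y<y_0$.} Here $g(u,y)\le g(u,y_0)$. By Case~3, the latter is nonpositive unless $u\le2\theta y_0^2$. So $g(u,y)\le(2\theta y_0^2)^\rho\le r$, while $V\ge0$.
\end{proof}

Set
\[
e_n=\langle f_n\rangle,\qquad \mathcal V(\theta)=\M\theta^\rho\sum_{n=0}^{J+1}e_n\theta^n.
\]
Suppose $a-c_A$ is negligible. Then the $\Pone$-law of $Y_A$ is within negligible total variation distance of the law of $W$. Removing the truncation from $\E\Psi(W)$ changes it by $\Ot(y_0^{2\rho+1})$ near zero and by a negligible amount above $2y_1$. Since $0\le\Psi\le1$, it follows that
\begin{equation}\label{eq:mean}
\Eone\Psi(Y_A)=\mathcal V(\theta)+\Ot(r).
\end{equation}
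For such cutoffs, $\Pone(\sup_{t\le A}Y_t\ge y_1)$ is negligible by the reflection principle.

\subsection{Upper bound over all reliable rules}

Take $a=c_A$ and any reliable rule. Lemma~\ref{lem:budget}(i) gives $\Eone[U^\rho\delta]\le\Eone[\delta g(U,Y_S)]+\omega\Delta$. On $\{Y_S>y_1\}$ use $g\le A^\rho$, and elsewhere use Lemma~\ref{lem:major}. Since $V\ge0$, \eqref{eq:mart} and \eqref{eq:mean} yield
\begin{equation}\label{eq:upper}
c^{[\rho]}_{\alpha,\beta}(A)\le\mathcal V(\theta)+\omega(\theta)\Delta+\Ot(r)\qquad\text{for all }\theta\in\Theta.
\end{equation}

\subsection{Attaining crossing rule}

Since $y\partial_y\log u_\theta=2+\Ot(\theta)$, the map $u_\theta$ is an increasing bijection from $I$ onto an interval $[u_0,u_1]\subset(0,A)$, with $u_1\to0$. Let $b$ be its inverse. For a cutoff $a$, consider the following rule. Deploy at the first $t\in[A-u_1,A-u_0]$ with $Y_t\ge b(A-t)$; we call this an \emph{early stop}. If there is none, stop at $A$ and deploy if $Y_A\ge0$. Then $\delta=\mathbf 1_{\{T_\theta\ge a\}}$, where
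\[
T_\theta=\max\Bigl\{Z_A,\ \max_{y\in I}\bigl[Z_{A-u_\theta(y)}+u_\theta(y)/2-y\bigr]\Bigr\}.
\]

\emph{Size.} Under either law, $T_\theta$ is the sum of $Z_{A-u_1}$ and an independent variable, so it has a positive density. Let $a=a(\theta)$ be the unique cutoff giving size exactly $\alpha$. At an early stop, $Y_S/\sqrt U\ge(1+o(1))\theta^{-1/2}$, and the conditional $\Pzero$-law of $Y_A$ is $N(Y_S-U,U)$. Hence $\Pzero(\delta=1,Y_A<0)\le e^{-1/(4\theta)}$. It follows that
\[
\alpha-e^{-1/(4\theta)}\le\Pzero(Z_A\ge a)\le\alpha,
\]
so $a-c_A$ is negligible and \eqref{eq:mean} applies.

\emph{Penalized value.} We compare $\delta g(U,Y_S)$ with $V(U,Y_S)$ on three events.
\begin{itemize}
\item The event $\{Y_{A-u_1}\ge y_1\}$ has negligible probability. Both quantities are bounded on it, since $\omega q(u_1,Y_S)\le\omega q(u_1,y_1)\le1$ by \eqref{eq:scaledq}.
\item At any other early stop, continuity puts $(U,Y_S)$ on the curve. The two quantities differ by $\Ot(r)$, by Lemma~\ref{lem:major}.
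\item If there is no early stop, then $\delta g(0,Y_A)=0$. This event is $\mathcal G_{A-u_0}$-measurable and implies $Y_{A-u_0}<y_0$. So $V(0,Y_A)=\Psi(Y_A)$ contributes at most $2\theta^\rho\E(y_0+\sqrt{u_0}|\NG|)^{2\rho}=O(r)$.
\end{itemize}
Write $\mathfrak d(\theta)=\Eone[\delta q(U,Y_S)]$. By \eqref{eq:mart} and \eqref{eq:mean},
\begin{equation}\label{eq:lower}
\Eone[U^\rho\delta]=\mathcal V(\theta)+\omega(\theta)\mathfrak d(\theta)+\Ot(r).
\end{equation}

\emph{Power.} We now choose $\theta$ so that $\mathfrak d(\theta)=\Delta$. The statistic $T_\theta$ is pathwise continuous in $\theta$ and has a continuous, strictly increasing distribution function. So $a(\theta)$ is continuous. By dominated convergence,
\[
\mathfrak d(\theta)=\Eone\bigl[\mathbf 1_{\{T_\theta\ge a(\theta)\}}(e^{a(\theta)-Z_A}-1)_+\bigr]
\]
is continuous too. An early stop has probability at least $\Pone(Y_{A-u_0}\ge y_0)$, which tends to $1-\beta$. On the curve, \eqref{eq:scaledq} gives $\rho\theta^{\rho+1}r\le\omega q\le1$. The three events above therefore give
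\[
\log\mathfrak d(\theta)=-1/(2\theta)+O(\lambda).
\]
At the endpoints of $\Theta$ this equals $-3L/2+O(\log L)$ and $-L/2+O(\log L)$, whereas $\log\Delta=-L+O(1)$. Some $\theta\in\Theta$ thus has $\mathfrak d(\theta)=\Delta$. The corresponding rule is reliable by Lemma~\ref{lem:budget}(ii) and (iii).

Comparing \eqref{eq:upper} with \eqref{eq:lower}, this rule is within $\Ot(r)$ of the capacity. Since $J$ is arbitrary, this proves the last assertion of Theorem~\ref{thm:main}. It also shows that
\begin{equation}\label{eq:dual}
c^{[\rho]}_{\alpha,\beta}(A)=\min_{\theta\in\Theta}\{\mathcal V(\theta)+\omega(\theta)\Delta\}+\Ot(L^{-\rho-J-2}).
\end{equation}

\subsection{Eliminating the multiplier}

We have $\omega'/\omega=-(1-\nu\theta)/(2\theta^2)<0$, and hence
\[
-\frac{\mathcal V'(\theta)}{\omega'(\theta)}=\frac{\M}{\sqrt{2\pi}}\,\theta^{3/2}e^{-1/(2\theta)}R(\theta),\qquad
R(\theta):=\frac{\sum_{n=0}^{J+1}(1+n/\rho)e_n\theta^n}{1-\nu\theta}=1+R_1\theta+\cdots.
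\]
For small $\eps$, this ratio is strictly increasing on $\Theta$ and crosses $\Delta$. The crossing point, denoted $\theta$ from now on, is the minimizer in \eqref{eq:dual}. It satisfies $\theta\sim1/(2L)$ and $\omega\Delta=2\rho\M\theta^{\rho+1}R(\theta)$. By \eqref{eq:Delta} and \eqref{eq:dual},
\begin{align}
\eps(1+O(\eps))&=2\sqrt{A_*}\,e^{z^2/2}\M\,\theta^{3/2}e^{-1/(2\theta)}R(\theta),\label{eq:par1}\\
\kappa&=\theta\Bigl[\sum_{n=0}^{J+1}e_n\theta^n+2\rho\theta R(\theta)\Bigr]^{1/\rho}+\Ot(\theta^{J+3}).\label{eq:par2}
\end{align}
The main term of \eqref{eq:par2} is analytic at zero with derivative one. Inverting it shows that $1/\theta-1/\kappa$, $\log(\theta/\kappa)$ and $R(\theta)$ agree with analytic functions of $\kappa$ up to $\Ot(\kappa^{J+1})$. Substitute them into \eqref{eq:par1} and take $J>N$. This gives an expansion of the form \eqref{eq:inverse}. Its coefficients do not depend on $J$, by uniqueness of asymptotic expansions.

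To identify $C$ and $a_1$, put $\chi=\nu(\mu-1/2)$. By \eqref{eq:f1}, the bracket in \eqref{eq:par2} is $1+2\rho\chi\theta+(e_2+2\rho R_1)\theta^2+O(\theta^3)$. Consequently
\[
\frac1{2\theta}=\frac1{2\kappa}+\chi+\Bigl[\frac{e_2}{2\rho}+R_1-(\rho+1)\chi^2\Bigr]\kappa+O(\kappa^2),\qquad
\log\frac\theta\kappa=-2\chi\kappa+O(\kappa^2).
\]
Equation \eqref{eq:par1} now gives
\[
C=2\sqrt{A_*}\,\M e^{z^2/2-\chi},\qquad a_1=-\frac{e_2}{2\rho}+(\rho+1)\chi^2-3\chi.
\]
The first formula is \eqref{eq:C}. Inserting \eqref{eq:f2} into the second gives \eqref{eq:a1}.

Finally, write $1/(2\kappa)=L(1+v)$, so that $v\to0$ and $c^{[\rho]}_{\alpha,\beta}(A)=\M(2L)^{-\rho}(1+v)^{-\rho}$. Taking logarithms in \eqref{eq:inverse},
\[
v=-\frac\Lambda L-\frac3{2L}\log(1+v)+\frac1L\log\Bigl[1+\sum_{n=1}^N\frac{a_n}{[2L(1+v)]^n}\Bigr]+O(L^{-N-2}).
\]
By the analytic implicit function theorem, $v$ equals a convergent power series in $\Lambda/L$ and $1/L$, up to $O(L^{-N-2})$. The series begins $-\Lambda/L+(3\Lambda+a_1)/(2L^2)$. Expanding $(1+v)^{-\rho}$ and grouping terms by total degree gives \eqref{eq:direct}, with the stated $P_1$ and $P_2$. This completes the proof of Theorem~\ref{thm:main}.\qed

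\begin{thebibliography}{99}
\bibitem{bonacorsi} N.~Bonacorsi. Certified Alpha Capacity: statistical arbitrage when learning takes time. arXiv:2610.01115, 2026.
\bibitem{eales} J.~D. Eales and C.~Jennison. An improved method for deriving optimal one-sided group sequential tests. \emph{Biometrika} 79:13--24, 1992.
\bibitem{barber} S.~Barber and C.~Jennison. Optimal asymmetric one-sided group sequential tests. \emph{Biometrika} 89:49--60, 2002.
\bibitem{lan} K.~K.~G. Lan, R.~Simon and M.~Halperin. Stochastically curtailed tests in long-term clinical trials. \emph{Sequential Analysis} 1:207--219, 1982.
\bibitem{holmes} C.~Holmes and S.~G. Walker. Predicting fixed-sample test decisions enables anytime-valid inference. arXiv:2602.13872, 2026.
\bibitem{clerico} E.~Clerico, T.~Wegel, I.~Azangulov and P.~Rebeschini. Time-sensitive anytime-valid testing. arXiv:2605.06521, 2026.
\bibitem{doerks} H.~Doerks, E.~Ekstr\"om and Y.~Wang. The relative efficiency of sequential tests. arXiv:2603.00216, 2026.
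\bibitem{jourdain} B.~Jourdain and C.~Martini. American prices embedded in European prices. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 18:1--17, 2001.
\bibitem{christensen} S.~Christensen, J.~Kallsen and M.~Lenga. Are American options European after all? arXiv:2002.05571, 2020.
\bibitem{goodman} J.~Goodman and D.~N. Ostrov. On the early exercise boundary of the American put option. \emph{SIAM J. Appl. Math.} 62:1823--1835, 2002.
\bibitem{chen} X.~Chen and J.~Chadam. A mathematical analysis of the optimal exercise boundary for American put options. \emph{SIAM J. Math. Anal.} 38:1613--1641, 2007.
\bibitem{knessl} C.~Knessl. A note on a moving boundary problem arising in the American put option. \emph{Stud. Appl. Math.} 107:157--183, 2001.
\bibitem{schwarz} G.~Schwarz. Asymptotic shapes of Bayes sequential testing regions. \emph{Ann. Math. Statist.} 33:224--236, 1962.
\end{thebibliography}

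\end{document}
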